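# A Model-Free Approach for Photodetector Self-Calibration from Time-Variant Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calibrating a photodetector from a bleaching fluorescence sequence usually relies on a Poisson-Gaussian model. In this paper, we show that no parametric model of the detector is needed. We observe $S$ pixels in $T$ frames. The photon counts are independent Poisson variables whose means decay exponentially, with an unknown amplitude and rate at each pixel. The detector is an arbitrary memoryless channel with finitely many outputs which responds to light. We first prove that the decay curve of one pixel determines its rate, and determines the detector up to its quantum efficiency.

We then let $T\to\infty$, with $S$ at most polynomial in $T$. Amplitudes and total decay exponents stay in compact subsets of $(0,+\infty)$, the detector contrast is bounded below, and the efficiency is fixed through the mean amplitude. With $n=ST$, the minimax mean square error for the output law at any fixed photon number is
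$$n^{-1}\big(\coth(\kappa_-/4)\big)^{(1+o(1))\ln n/\ln\ln n},$$
where $\kappa_-$ is the smallest admissible decay exponent. The same expression holds when all intensities are known. With $\exp(C\ln T/\ln\ln T)$ pixels, the amplitudes and rates asymptotically attain the Cramér-Rao bound of the *known* detector. This number of pixels is necessary in the minimax sense, up to the value of $C$. Finally, under moment and scene diversity conditions, the joint law of five frames identifies, up to efficiency, an analog detector with unknown random gain, read noise and strictly increasing nonlinearity.

## 1 Introduction

Quantitative imaging requires the law of the detector output at each light level. Measuring this law calls for a calibrated source, which in turn calls for a calibrated detector. It is therefore desirable to learn it from the images themselves. Jezierska, Chaux, Pesquet, Talbot and Engler [1] proposed to do so from a photobleaching sequence. They model each observation as a scaled Poisson variable plus Gaussian noise, the Poisson mean decaying exponentially at a pixel-dependent rate. They estimate all parameters by an EM algorithm, and compare its error numerically with the Cramér-Rao bound.

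Real detectors also saturate, quantize, have random gain and produce non-Gaussian read noise. This raises the question of whether a bleaching sequence can determine the noise model itself, and at what statistical cost.

Existing methods assume knowledge of either the detector or the light. Those in [1]–[4] fit a few parameters of a linear detector. Detector tomography [5] allows an arbitrary channel, but requires probes of known intensity. Self-calibrating tomography [6] relaxes part of this knowledge, and the method in [7] characterizes qubit measurements from unknown probes covering the boundary of the state space. In computer vision, Grossberg and Nayar [8] showed that a response curve and unknown exposure ratios suffer from an *exponential ambiguity*: raising all intensities to a common power can be compensated by changing the response. Calibration methods therefore add assumptions, such as approximately known exposures [9] or symmetric noise [10]. The same ambiguity multiplies all bleaching rates by an unknown factor. To our knowledge, no convergence rate was available for an arbitrary detector under unknown illumination.

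In the following, we keep the light model of [1] and leave the detector unspecified. Three difficulties must be overcome. First, the exponential ambiguity has to be removed. We show that Poisson statistics do so, for every detector which responds to light. Second, this uniqueness rests on analytic continuation and could be too unstable to be of use. We show that it costs only a subpolynomial factor, whose exponent we determine. Third, each pixel brings two incidental parameters [11], which cause a bias that averaging does not reduce. We remove this bias to any prescribed order.

Section 2 describes the model and states the main results. Section 3 establishes identifiability and stability. The estimator is built in Section 4. Section 5 provides matching lower bounds and shows that the Cramér-Rao bound is attained. Section 6 deals with five-frame sequences, and conclusions are drawn in Section 7. The main approximation result is proved in Appendix A.

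## 2 Problem

### 2.1 Observation model

Let $N\ge2$. A *detector* is a sequence $K=(K_q)_{q\ge0}$ of probability vectors in $\mathbb R^N$, where $K_q$ is the law of the output when $q$ photons arrive. For $1\le s\le S$ and $1\le t\le T$, we observe $R_{s,t}\in\{1,\dots,N\}$, where
$$Q_{s,t}\sim\mathcal P\big(u_se^{-\kappa_st/T}\big),\qquad R_{s,t}\mid Q_{s,t}\sim K_{Q_{s,t}}. \tag{1}$$
The pairs $(Q_{s,t},R_{s,t})$ are independent. The decay rate per frame is $\kappa_s/T$, so that $\kappa_s$ is the total decay exponent. The model of [1], followed by any finite quantizer, is a special case.

At intensity $v$, the law of the output is given by the *response*
$$F(v)=e^{-v}\sum_{q\ge0}K_q\frac{v^q}{q!}=\sum_{j\ge0}a_jv^j. \tag{2}$$
Denoting the Euclidean norm by $|\cdot|$, we have, for every $v\in\mathbb C$,
$$|F(v)|\le e^{|v|-\operatorname{Re}v},\qquad |a_j|\le\frac{2^j}{j!},\qquad K_q=\sum_{j=0}^q\frac{q!}{(q-j)!}\,a_j. \tag{3}$$

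We fix $0<u_-<u_+$, $0<\kappa_-<\kappa_+$, $\beta\in(0,1/2]$ and $A>0$, and make the following assumptions.

- The *scene* $\zeta_s=(u_s,\kappa_s)$, $1\le s\le S$, takes its values in $[u_-,u_+]\times[\kappa_-,\kappa_+]$. Only the mean $\bar u=S^{-1}\sum_su_s$ is given.
- The detector belongs to the class $\mathcal K_\beta$ defined by $\max_{0\le v\le1}|F(v)-F(0)|\ge\beta$.
- $T\to\infty$ and $1\le S\le T^A$.

Every detector whose $K_q$ are not all equal belongs to some $\mathcal K_\beta$. This class is compact for coordinatewise convergence, which implies locally uniform convergence of the responses.

The value of $\bar u$ only fixes a unit. Indeed, if each photon is kept with probability $\eta$ before detection, the response becomes $F(\eta v)$, so that no method can separate efficiency from brightness. When $\bar u$ is unknown, one may declare it equal to $u_+$. This absorbs the factor $\eta=\bar u/u_+$ into the detector and leaves the $\kappa_s$ unchanged. The assumptions then hold with other constants.

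| Symbol | Definition |
|---|---|
| $n$ | number of observations $ST$ |
| $\lambda_n$ | $\ln n/\ln\ln n$ |
| $\rho_\kappa$ | $\coth(\kappa/4)$ |
| $\rho$ | $\rho_{\kappa_-}$, the largest admissible $\rho_\kappa$ |
| $\Vert\cdot\Vert$ | supremum norm for functions on $[0,1]$, or operator norm |
| $\mathbf e_1,\dots,\mathbf e_N$ | canonical basis of $\mathbb R^N$ |
| $c,C$ | positive constants depending only on fixed quantities |

*Table 1: Notations.*

Constants may change from line to line. All asymptotic bounds are uniform over admissible parameters.

### 2.2 Main results

Let $\mathcal R_q=\inf_{\widehat K_q}\sup\mathsf E|\widehat K_q-K_q|^2$, where the supremum is over $\mathcal K_\beta$ and all admissible scenes. Let $\mathcal R_q^\circ$ be the same quantity when the estimator is also given the whole scene.

**Theorem 2.1** *Under the above assumptions, for every fixed $q\ge0$,*
$$\mathcal R_q=n^{-1}\rho^{(1+o(1))\lambda_n}\qquad\text{and}\qquad\mathcal R_q^\circ=n^{-1}\rho^{(1+o(1))\lambda_n}. \tag{4}$$
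*In addition, there is a polynomial estimate $\widehat F$ of the response such that, for every fixed $V>0$,*
$$\mathsf E\max_{v\in\mathbb C,\,|v|\le V}|\widehat F(v)-F(v)|^2\le n^{-1}e^{C_V\lambda_n}. \tag{5}$$

For $\zeta=(u,\kappa)$, let $f_r(\zeta,\tau)$ be the $r$-th coordinate of $F(ue^{-\kappa\tau})$. When the detector is known, the Fisher information matrix of one pixel is $T(I_K(\zeta)+o(1))$, where
$$I_K(\zeta)=\int_0^1\sum_{r:\,f_r\not\equiv0}\frac{\nabla_\zeta f_r\,(\nabla_\zeta f_r)^\top}{f_r}\,d\tau .$$
For $0<\nu\le1/(5N)$, let $\mathcal K_{\beta,\nu}$ consist of the detectors in $\mathcal K_\beta$ for which each coordinate of $F(1)$ is either zero or at least $\nu$. Every element of $\mathcal K_\beta$ belongs to such a class.

**Theorem 2.2** *Under the same assumptions, the following hold.*

*(i) There are a constant $C_0$ and estimators $\widehat\zeta_s$, which do not use $K$, such that, if $S\ge e^{C_0\lambda_T}$,*
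$$T\,\mathsf E\big[(\widehat\zeta_s-\zeta_s)(\widehat\zeta_s-\zeta_s)^\top\big]-I_K(\zeta_s)^{-1}\to0,$$
*uniformly in $s$, in the scene and in $K\in\mathcal K_{\beta,\nu}$.*

*(ii) The minimax mean square error for $\kappa_1$, over $\mathcal K_{\beta,\nu}$ and all admissible scenes, is at least $n^{-1}\rho^{(1-o(1))\lambda_n}$. In particular, its product with $T$ diverges if $S\le\rho^{(1-\varepsilon)\lambda_T}$ for a fixed $\varepsilon\in(0,1)$.*

*(iii) For $S=1$, this minimax error equals $T^{-1}\rho^{(1+o(1))\lambda_T}$.*

Thus $T^{o(1)}$ pixels are enough to make ignorance of the detector asymptotically costless for the scene. The case $S=1$ also covers sensors in which every pixel has its own detector.

## 3 Identifiability and stability

### 3.1 Removal of the exponential ambiguity

If responses were arbitrary smooth functions on $(0,+\infty)$, the triples $(F(v),u,\kappa)$ and $(F(v^{1/\gamma}),u^\gamma,\gamma\kappa)$ would be indistinguishable. Even entire functions of exponential type which are bounded on $[0,+\infty)$ allow this, as $\cos v$ and $\cos\sqrt v$ show. The precise growth bound in (3) is needed.

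**Lemma 3.1** *If a response satisfies $F(\omega v)=F(v)$ on $\mathbb C$, with $|\omega|=1$ and $\omega\ne1$, then it is constant.*

*Proof.* If $\omega$ is not a root of unity, the relations $a_j\omega^j=a_j$ give the result. Otherwise, we apply the Phragmén-Lindelöf principle [12] to each coordinate: an entire function of exponential type which is bounded by 1 on the sides of a sector of opening less than $\pi$ is bounded by 1 in that sector.

If $\omega$ has order at least 3, then $|F|\le1$ on at least three equally spaced rays. Hence $F$ is bounded on $\mathbb C$, and is constant.

If $\omega=-1$, then (3) gives $|F(ye^{i\phi})|\le e^{y(1-|\cos\phi|)}$ for $y\ge0$. Take $\theta\in(0,\pi/2)$ and $\varepsilon=\tan(\theta/2)$. For $\phi\in[0,\theta]\cup[\pi-\theta,\pi]$, we have $1-|\cos\phi|\le\varepsilon\sin\phi$. Each coordinate of $e^{i\varepsilon v}F(v)$ is thus bounded by 1 in these two sectors, and hence also in the sector between them. Letting $\theta\to0$ shows that $F$ is bounded in the upper half-plane. Being even, it is constant. □

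**Proposition 3.2** *Let $F,\widetilde F$ be responses, with $F$ nonconstant, and let $u,\widetilde u,\kappa,\widetilde\kappa>0$. If*
$$F(ue^{-\kappa\tau})=\widetilde F(\widetilde ue^{-\widetilde\kappa\tau})\qquad\text{for all }\tau\in[0,1],$$
*then $\kappa=\widetilde\kappa$ and $\widetilde F(v)=F(uv/\widetilde u)$ for all $v$.*

*Proof.* Both sides are entire in $\tau$, so they agree on $\mathbb C$, and $\widetilde F$ is nonconstant too. Suppose that the rates differ. By symmetry, we may assume that $\kappa<\widetilde\kappa$. The right-hand side has period $2\pi i/\widetilde\kappa$. Hence $F$ is invariant under the rotation by $e^{2\pi i\kappa/\widetilde\kappa}\ne1$, which contradicts Lemma 3.1. The second claim follows from $\kappa=\widetilde\kappa$. □

### 3.2 A stability inequality

The *curve* of a pixel is
$$g(\tau)=F(ue^{-\kappa\tau})=\Phi(e^{-\kappa\tau}),\qquad\Phi(w)=\sum_{j\ge0}b_jw^j,\qquad b_j=a_ju^j.$$
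Choose $m$ such that $\sum_{j>m}2^j/j!\le\beta/2$. Since $\sum_{j\ge1}|a_j|\ge\beta$, we have
$$|b_j|\le\frac{(2u_+)^j}{j!}\quad(j\ge0),\qquad\max_{1\le j\le m}|b_j|\ge\frac{\beta\min(1,u_-)^m}{2m}. \tag{6}$$
Let $\mathcal B$ be the set of all power series with coefficients in $\mathbb R^N$ satisfying (6). It is stable under truncation at any degree $d\ge m$. For $\Phi\in\mathcal B$, the effect of a relative change $\delta$ in the decay rate is described by
$$\varphi_\delta(w)=\frac{\Phi(w^{1+\delta})-\Phi(w)}{\delta},\qquad\varphi_0(w)=w\,\Phi'(w)\ln w. \tag{7}$$
The next result measures how well this change can be hidden by a change of detector. It is proved in Appendix A.

**Proposition 3.3** *Fix $J\ge0$. Let $\Phi\in\mathcal B$, $|\delta|\le1/(2m)$, $\kappa\in[\kappa_-,\kappa_+]$, $\xi\in\mathbb R$ and $p(w)=\sum_{j=0}^dp_jw^j$ with $p_j\in\mathbb R^N$. Set*
$$E=\max_{e^{-\kappa}\le w\le1}|p(w)+\xi\varphi_\delta(w)|.$$
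*Then, uniformly as $d\to\infty$,*
$$|\xi|+\max_{j\le J}|p_j|\le\rho^{(1+o(1))d}E,\qquad\max_{j\le d}|p_j|\le C^dE. \tag{8}$$

## 4 Estimation approach

Each pixel is processed separately in Sections 4.1–4.3, where its index is omitted. Fix $\varepsilon\in(0,1]$ and set
$$d=\lceil(1+\varepsilon)\lambda_n/2\rceil,\qquad D=\lceil\ln n\rceil,\qquad M=\lceil2A\rceil+2.$$
Since $T\le n\le T^{A+1}$, we have $C^d=T^{o(1)}$ for every constant $C$. Moreover, $d!=n^{(1+\varepsilon)/2+o(1)}$. Define
$$\vartheta=(\kappa,b_0,\dots,b_d),\qquad\Gamma(\vartheta)(\tau)=\sum_{j=0}^db_je^{-j\kappa\tau}.$$
Parameter vectors are measured in the maximum norm $|\cdot|_\infty$. By (6),
$$\|g-\Gamma(\vartheta)\|\le n^{-(1+\varepsilon)/2+o(1)}. \tag{9}$$

### 4.1 Estimation of the decay curves

Split the frames into $M+1$ groups according to $t$ modulo $M+1$. In group $i\in\{0,\dots,M\}$, let $\widehat g_i$ be the least squares polynomial fit of degree $D$ to the points $(t/T,\mathbf e_{R_t})$. These fits are independent, and $\mathsf E\,\mathbf e_{R_t}=g(t/T)$.

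**Lemma 4.1** *For large $T$ and every $k\ge1$,*
$$\|\widehat g_i\|\le CD,\qquad\|\mathsf E\widehat g_i-g\|\le n^{-2},\qquad\big(\mathsf E\|\widehat g_i-g\|^k\big)^{1/k}\le C_kD^2T^{-1/2}.$$

*Proof.* Let $p$ be a scalar polynomial of degree at most $D$. Markov's inequality $\|p'\|\le2D^2\|p\|$ shows that $|p|\ge\|p\|/2$ on an interval of length $1/(4D^2)$. Since $D^2=o(T)$, this interval contains a fraction at least $c/D^2$ of the design points. Hence $\|p\|$ is at most $CD$ times its root mean square on the design. The fitting operator therefore has norm at most $CD$ for the supremum norms, which gives the first claim.

The function $g$ is entire and uniformly bounded on $|\tau|\le e^3$. Its Taylor polynomial of degree $D$ thus approximates it within $Cn^{-3}$ on $[0,1]$. As the fit reproduces this polynomial, the second claim follows.

Finally, expand $\widehat g_i-\mathsf E\widehat g_i$ in a polynomial basis which is orthonormal for the uniform law on the design. By Hoeffding's inequality, each of the $N(D+1)$ coefficients has $L^k$ norm at most $C_kT^{-1/2}$. Each basis element is bounded by $CD$, which gives the last claim. □

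### 4.2 Initialization

Fix a sequence of triples in $\mathcal K_\beta\times[u_-,u_+]\times[\kappa_-,\kappa_+]$ whose curves are dense among all admissible curves. Select the first triple whose curve $g^0$ minimizes $\|g^0-\widehat g_0\|$ up to $T^{-1/2}$. Let $\vartheta^0=(\kappa^0,b_0^0,\dots,b_d^0)$ be the associated vector.

**Lemma 4.2** *For large $T$, the event $\mathcal E=\{|\vartheta^0-\vartheta|_\infty\le T^{-1/3}\}$ has probability at least $1-n^{-3}$.*

*Proof.* By Lemma 4.1 with $k$ large, $\|\widehat g_0-g\|\le T^{-2/5}$ with this probability. In that case $\|g^0-g\|\le3T^{-2/5}$.

Set $\delta=\kappa^0/\kappa-1$. By compactness and Proposition 3.2, the distance between two admissible curves with $|\delta|\ge1/(2m)$ is bounded below. Hence $|\delta|<1/(2m)$ for large $T$. With $w=e^{-\kappa\tau}$,
$$\Gamma(\vartheta^0)(\tau)-\Gamma(\vartheta)(\tau)=\sum_{j=0}^d(b_j^0-b_j)w^j+\delta\,\varphi_\delta(w),$$
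where $\varphi_\delta$ is built from $\sum_{j\le d}b_j^0w^j\in\mathcal B$. Then (8) and (9) yield $|\vartheta^0-\vartheta|_\infty\le C^dT^{-2/5}\le T^{-1/3}$. □

### 4.3 Bias correction

Pixels can only be pooled once their unknown amplitudes have been factored out. To this end, let
$$\Omega(b)=\Big(\sum_{j=1}^m(b_j^\top b_j)^{m!/j}\Big)^{1/(2\,m!)}.$$
Then $\Omega(b)=u\,\Omega(a)$, so that $b_j\Omega(b)^{-j}=a_j\Omega(a)^{-j}$ is the same at all pixels. We estimate the following scalar functionals $\psi(\vartheta)$:
$$\kappa,\qquad\Omega(b),\qquad\text{the coordinates of }b_j\Omega(b)^{-j}\quad(0\le j\le d). \tag{10}$$
By (6), the polynomial defining $\Omega$ is bounded below on $\mathcal B$. Each $\psi$ is thus holomorphic and bounded by $C^d$ on a complex polydisc of fixed radius around $\vartheta^0$.

We first invert $\Gamma$ locally. With $w=e^{-\kappa^0\tau}$, its differential at $\vartheta^0$ is
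$$\partial\Gamma(\vartheta^0)(\dot\kappa,\dot b)=\sum_{j=0}^d\dot b_jw^j+\frac{\dot\kappa}{\kappa^0}\,\varphi_0(w).$$
By Proposition 3.3, this map is injective, and each coordinate of $(\dot\kappa,\dot b)$ is a linear form on its range whose norm is controlled by (8). Extend these forms to $C([0,1],\mathbb R^N)$ without increasing their norms, by the Hahn-Banach theorem. This gives a linear map $B$ such that
$$B\,\partial\Gamma(\vartheta^0)=\mathrm{Id},\qquad\|B\|\le C^d.$$
Furthermore, $\|\partial\psi(\vartheta^0)B\|\le\Lambda_\psi$, where we can take
$$\Lambda_\psi=\begin{cases}\rho^{(1+o(1))d}&\text{for }\kappa,\text{ for }\Omega(b),\text{ and for each fixed }j,\\ C^d&\text{uniformly over all functionals in (10).}\end{cases} \tag{11}$$
The first case holds because these functionals have bounded derivatives and involve only a fixed set of coordinates.

Extend $B$ to complex functions, and set $H(y)=B\big(\Gamma(\vartheta^0+y)-\Gamma(\vartheta^0)\big)$. This map is holomorphic and bounded by $C^d$ on $|y|_\infty\le1$, with $H(0)=0$ and $\partial H(0)=\mathrm{Id}$. By Cauchy's estimates, there is $r_0=C_1^{-d}$, with $C_1$ a large constant, such that $\|\partial H-\mathrm{Id}\|\le1/2$ on $|y|_\infty\le2r_0$. Thus $H$ is injective on this ball. For $|z|_\infty<r_0$, the map $y\mapsto z+y-H(y)$ is a contraction of the ball. Consequently, $H^{-1}$ is defined and holomorphic on $|z|_\infty<r_0$, and it maps real vectors to real vectors.

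We can now expand
$$\psi\big(\vartheta^0+H^{-1}(z)\big)=\sum_{l\ge0}\Psi_l(z,\dots,z),$$
where $\Psi_l$ is a symmetric $l$-linear form. Cauchy's estimates and polarization give
$$|\Psi_l(z,\dots,z)|\le C^d(|z|_\infty/r_0)^l,\qquad\max_{l\le M}\|\Psi_l\|\le T^{o(1)}. \tag{12}$$
The estimator is
$$\widehat\psi=\sum_{l=0}^M\Psi_l(Z_1,\dots,Z_l),\qquad Z_i=B\big(\widehat g_i-\Gamma(\vartheta^0)\big). \tag{13}$$
Evaluating Taylor terms on independent subsamples is a known device in functional estimation [13], [14]. It applies here because the radius $r_0=T^{-o(1)}$ is much larger than the initialization error.

**Proposition 4.3** *For large $T$ and all functionals in (10),*
$$|\mathsf E\widehat\psi-\psi(\vartheta)|\le n^{-1/2},\qquad\mathsf{Var}\,\widehat\psi\le C\Lambda_\psi^2D^4/T.$$

*Proof.* Condition on $\widehat g_0$ and assume that $\mathcal E$ holds. Set $z=H(\vartheta-\vartheta^0)$. Then $|z|_\infty\le2T^{-1/3}<r_0/2$ and $\psi(\vartheta)=\sum_l\Psi_l(z,\dots,z)$. Lemma 4.1 and (9) give
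$$|\mathsf EZ_i-z|_\infty\le n^{-(1+\varepsilon)/2+o(1)},\qquad\mathsf E|Z_i|_\infty^2\le CT^{-2/3}.$$
By independence, $\mathsf E\Psi_l(Z_1,\dots,Z_l)=\Psi_l(\mathsf EZ_1,\dots,\mathsf EZ_l)$. In view of (12), the conditional bias is at most
$$n^{-(1+\varepsilon)/2+o(1)}+T^{-(M+1)/3+o(1)}=o(n^{-1/2}),$$
since $(M+1)/3>(A+1)/2$.

The linear term in (13) is $\partial\psi(\vartheta^0)B(\widehat g_1-\Gamma(\vartheta^0))$. Its conditional variance is at most $C\Lambda_\psi^2D^4/T$. Each term with $l\ge2$ has conditional second moment at most $T^{-4/3+o(1)}$.

Finally, $|\widehat\psi|+|\psi(\vartheta)|\le T^{o(1)}$ always holds, by (12) and $\|\widehat g_i\|\le CD$. The complement of $\mathcal E$ therefore contributes at most $n^{-3}T^{o(1)}$ to the first two moments of the error. □

### 4.4 Pooling of the pixels

Let $X_j\in\mathbb R^N$ be the average over the pixels of the estimates of $b_j\Omega(b)^{-j}$. Let $Y$ be the average of the estimates of $\Omega(b)$, divided by $\bar u$ and projected onto $[0,\max_{\mathcal K_\beta}\Omega(a)]$. Their respective targets are $a_j\Omega(a)^{-j}$ and $\Omega(a)$. Since the pixels are independent, Proposition 4.3 bounds their mean square errors by $C\Lambda_\psi^2D^4/n$. We set
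$$\widehat a_j=Y^jX_j,\qquad\widehat K_q=\sum_{j=0}^q\frac{q!}{(q-j)!}\,\widehat a_j,\qquad\widehat F(v)=\sum_{j=0}^d\widehat a_jv^j.$$
Since $\Omega(a)$ is bounded above and below,
$$|\widehat a_j-a_j|\le C^{j+1}\big(|X_j-a_j\Omega(a)^{-j}|+|Y-\Omega(a)|\big).$$
Using (11) and $D^4=\rho^{o(\lambda_n)}$, we obtain, for fixed $q$,
$$\mathsf E|\widehat K_q-K_q|^2\le n^{-1}\rho^{(1+\varepsilon+o(1))\lambda_n}.$$
As $\varepsilon$ is arbitrary and $\mathcal R_q^\circ\le\mathcal R_q$, the upper bounds in (4) follow.

For $\varepsilon=1$, we have $\mathsf E|\widehat a_j-a_j|^2\le C^d/n$ for all $j\le d$, and $\sum_{j>d}|a_j|V^j=o(n^{-1/2})$. This proves (5). Proposition 4.3 with $\psi=\kappa$ and $S=1$ gives the upper bound in Theorem 2.2(iii).

## 5 Performance bounds

### 5.1 Minimax lower bounds

We use the two-point inequality [15, Theorem 2.2]. If two laws have Kullback-Leibler divergence at most $C$ and their targets are at distance $\Delta$, then every estimator has mean square error at least $e^{-C}\Delta^2/16$ under one of them.

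Let $\mathbf 1=(1,\dots,1)^\top$ and consider the detector
$$K_0=\tfrac34\mathbf e_1+\tfrac1{4N}\mathbf 1,\qquad K_q=\tfrac34\mathbf e_2+\tfrac1{4N}\mathbf 1\quad(q\ge1).$$
It satisfies $|F(1)-F(0)|=\frac34\sqrt2\,(1-e^{-1})>1/2$. Take $u_s=\bar u$ for all $s$. In this subsection, $d=\lfloor(1-\varepsilon)\lambda_n/2\rfloor$ with $\varepsilon\in(0,1)$, so that $C^dd!\,n^{-1/2}\to0$ for every $C$.

Let $p(w)=\sum_{q\le d}p_qw^q$ satisfy
$$\mathbf 1^\top p_q=0,\qquad|p_q|\le C^dn^{-1/2}. \tag{14}$$
Set $\widetilde K_q=K_q+q!\,\bar u^{-q}p_q$ for $q\le d$, and $\widetilde K_q=K_q$ otherwise. Then $\sup_q|\widetilde K_q-K_q|\to0$, so that $\widetilde K\in\mathcal K_{\beta,\nu}$ for large $n$. Its response is given by
$$\widetilde F(\bar uw)=F(\bar uw)+e^{-\bar uw}p(w). \tag{15}$$
All output probabilities are at least $1/(5N)$. Hence, if two configurations based on these detectors have curves within $Cn^{-1/2}$ of each other, each observation contributes a chi-square divergence at most $C/n$. The total Kullback-Leibler divergence is then bounded.

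*The detector.* Take $\kappa_s=\kappa_-$ under both hypotheses. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$ for the interval $[e^{-\kappa_-},1]$, with maximum modulus 1 on this interval. Then $|\mathsf T_d(0)|=(\rho^d+\rho^{-d})/2$ and
$$\mathsf T_d(w)=\mathsf T_d(0)\prod_{i=1}^d(1-w/w_i),\qquad w_i\in[e^{-\kappa_-},1].$$
Its $d+1$ coefficients therefore have moduli between $\rho^d/2$ and $C^d$. The choice $p=n^{-1/2}\,\mathsf T_d\cdot(\mathbf e_1-\mathbf e_2)$ satisfies (14), changes the curves by at most $Cn^{-1/2}$, and gives $|\widetilde K_q-K_q|\ge c\rho^dn^{-1/2}$ for fixed $q$. Since the scene is the same under both hypotheses,
$$\mathcal R_q\ge\mathcal R_q^\circ\ge c\rho^{2d}/n.$$
As $\varepsilon$ is arbitrary, Theorem 2.1 is proved.

*The decay rates.* Set $\delta=\rho^dn^{-1/2}$, which tends to zero, and define $\varphi_\delta$ from $\Phi(w)=F(\bar uw)$. Let $p/\delta$ be the truncation at degree $d$ of the Chebyshev series of $e^{\bar uw}\varphi_\delta(w)$ on $[e^{-\kappa_-},1]$. By (21) and the remarks following it, the truncation error on this interval is at most $C\rho^{-d}$, and $|p_q|\le C^d\delta$. Since $\mathbf 1^\top\varphi_\delta=0$, (14) holds. By (15),
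$$|\widetilde F(\bar uw)-F(\bar uw^{1+\delta})|\le C\delta\rho^{-d}=Cn^{-1/2}\qquad(e^{-\kappa_-}\le w\le1).$$
We compare $\widetilde K$ with all exponents equal to $\kappa_-$, and $K$ with all exponents equal to $(1+\delta)\kappa_-$. The divergence is bounded, so the minimax error for $\kappa_1$ is at least $c\rho^{2d}/n$. Since $\lambda_n\ge\lambda_T$ for large $T$, this completes the proof of Theorem 2.2(ii) and (iii).

### 5.2 Attainment of the Cramér-Rao bound

It remains to prove Theorem 2.2(i). Let $\Delta=\max_{|v|\le2u_++1}|\widehat F(v)-F(v)|$. As $\lambda_n\le(A+1)\lambda_T$, it follows from (5) that
$$\mathsf E\Delta^2=o(1/T) \tag{16}$$
if $S\ge e^{C_0\lambda_T}$ with $C_0$ large enough. We define $\widehat\zeta_s$ as a maximizer, over $\mathcal Z=[u_-/2,2u_+]\times[\kappa_-/2,2\kappa_+]$, of
$$\widehat L(u,\kappa)=\frac1T\sum_{t=1}^T\ln\widehat F_{R_{s,t}}\big(ue^{-\kappa t/T}\big).$$
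Here $\widehat F_r$ is the $r$-th coordinate of $\widehat F$, and the logarithm of a nonpositive number is $-\infty$. Let $L$ be the same criterion with $F$ in place of $\widehat F$, and let
$$\overline L(\zeta)=\int_0^1\sum_{r:\,f_r\not\equiv0}f_r(\zeta_s,\tau)\ln f_r(\zeta,\tau)\,d\tau.$$

The class $\mathcal K_{\beta,\nu}$ is a finite union of compact sets, on each of which the same outputs are used. By (2) and compactness, the probabilities of these outputs are uniformly bounded below on $\mathcal Z\times[0,1]$. This has three consequences.

1. If $\Delta\le c$, then $\|\widehat L-L\|_{C^2(\mathcal Z)}\le C\Delta$, by Cauchy's estimates. This bound is deterministic, so the dependence of $\widehat F$ on pixel $s$ is harmless.
2. For fixed $\eta>0$, the probability that $\|L-\overline L\|_{C^2(\mathcal Z)}>\eta$ is exponentially small in $T$. This follows from the convergence of Riemann sums and Hoeffding's inequality on a finite net, the third derivatives being bounded.
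3. By Proposition 3.2, $\zeta_s$ is the unique maximizer of $\overline L$. Indeed, $F(uw)=F(u'w)$ for all $w$ forces $u=u'$. The Hessian at this point is $-I$, where $I=I_K(\zeta_s)$. It is nonsingular, because $\nabla_\zeta f_r=vF_r'(v)\,(1/u,-\tau)^\top$ at $v=ue^{-\kappa\tau}$, and $F'$ has isolated zeros.

By (16) and the second property, the event $\{\Delta\le\eta,\ \|L-\overline L\|_{C^2(\mathcal Z)}\le\eta\}$ has probability $1-o(1/T)$. On this event, compactness shows that $|\widehat\zeta_s-\zeta_s|$ is uniformly small when $\eta$ is small. In particular, $\nabla\widehat L(\widehat\zeta_s)=0$, and Taylor's formula gives
$$\widehat\zeta_s-\zeta_s=\widehat I^{-1}\big(\nabla L(\zeta_s)+O(\Delta)\big),$$
where $\widehat I$ is minus an averaged Hessian of $\widehat L$, and $\|\widehat I-I\|$ is uniformly small when $\eta$ is small.

The score $\nabla L(\zeta_s)$ is centered and bounded, with covariance $(I+o(1))/T$. The estimator is bounded too. Using (16), and letting $T\to\infty$ and then $\eta\to0$, we get
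$$T\,\mathsf E\big|\widehat\zeta_s-\zeta_s-I^{-1}\nabla L(\zeta_s)\big|^2\to0$$
uniformly. Theorem 2.2(i) follows.

## 6 Application to short sequences: the analog case

We now keep the number of frames fixed and allow real-valued outputs. Each $K_q$ is a law on $\mathbb R$, and $P_v=e^{-v}\sum_qK_qv^q/q!$. The intensities at a pixel are $v_t=ux^t$, where $(u,x)$ is drawn from an unknown law $G$. Given $(u,x)$, the outputs $R_t\sim P_{v_t}$ are independent. We call $G$ *diverse* if its support is a compact subset of $(0,+\infty)\times(0,1)$ with nonempty interior. Two properties of a detector will be used.

- **(U)** For every $j\ge1$, there is a function $U_j$ which is $P_v$-integrable and satisfies $\int U_j\,dP_v=v^j$, for all $v>0$.
- **(I)** If $\sum_q|c_q|<\infty$ and $\sum_qc_qK_q=0$, then all $c_q$ vanish.

Both hold for every detector of the form
$$R=h(\alpha_1+\dots+\alpha_Q+W), \tag{17}$$
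where $h$ is strictly increasing, the gains $\alpha_i$ are identically distributed with nonzero mean, and $Q,W,\alpha_1,\alpha_2,\dots$ are independent with finite moments of all orders. This class contains the model of [1].

To check (U), note that the $j$-th moment of $h^{-1}(R)$ is a polynomial in $v$ of degree exactly $j$. To check (I), take characteristic functions of $h^{-1}(R)$. The series $\sum_qc_qz^q$ then vanishes at $z=\mathsf Ee^{i\omega\alpha_1}$ for all small real $\omega$. If the gain is not constant, these zeros accumulate in the open unit disc. If it is constant, they fill an arc of the unit circle. In both cases the series vanishes identically.

**Theorem 6.1** *Let $K$ satisfy (U), let $\widetilde K$ satisfy (I), and let $G,\widetilde G$ be diverse. Suppose that $(K,G)$ and $(\widetilde K,\widetilde G)$ give the same law to $(R_1,\dots,R_5)$. Then there is $\eta>0$ such that $\widetilde P_v=P_{\eta v}$ for all $v$, and $G$ is the image of $\widetilde G$ under $(u,x)\mapsto(\eta u,x)$.*

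In particular, within the class (17), five frames identify the detector up to efficiency, although $h$ and the laws of the gain and read noise are unknown. The last two frames serve as instruments, an idea borrowed from the measurement error literature [16].

*Proof.* Set $U_0=1$ and $\phi_j(v)=\int U_j\,d\widetilde P_v$. Products of the $U_j(R_t)$ over distinct frames are integrable under the first model, hence under the second. Let $V$ be the maximum of $\widetilde v_1$ on the support of $\widetilde G$. Since $\int|U_j|\,d\widetilde P_{\widetilde v_1}<\infty$ almost surely, $\phi_j$ is holomorphic on $|v|<V$.

Since $v_1v_3=v_2^2$, the variable
$$U_{j+1}(R_1)U_1(R_3)-U_j(R_1)U_2(R_2)$$
has zero conditional mean given $(R_4,R_5)$. Under the second model, its conditional mean given $(\widetilde u,\widetilde x)$ is
$$Y_j=\phi_{j+1}(\widetilde v_1)\phi_1(\widetilde v_3)-\phi_j(\widetilde v_1)\phi_2(\widetilde v_2).$$
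Thus $\mathsf E[Y_j\,\widetilde P_{\widetilde v_4}\otimes\widetilde P_{\widetilde v_5}]=0$. Applying (I) in each factor gives
$$\mathsf E\big[Y_j\,e^{-\widetilde v_4-\widetilde v_5}\,\widetilde v_4^{\,q}\,\widetilde v_5^{\,q'}\big]=0\qquad(q,q'\ge0).$$
The pair $(\widetilde v_4,\widetilde v_5)$ is bounded and determines $(\widetilde u,\widetilde x)$. By density of polynomials, $Y_j=0$ almost surely. Diversity and analytic continuation then yield
$$\phi_{j+1}(v)\phi_1(vx^2)=\phi_j(v)\phi_2(vx)\qquad(0<v<V,\ 0<x\le1). \tag{18}$$

We have $\phi_1\not\equiv0$, because $\mathsf E\phi_1(\widetilde v_2)=\mathsf Ev_2>0$. Taking $x=1$ in (18) gives $\phi_j=\phi_1^j$, whence $\phi_1(v)\phi_1(vx^2)=\phi_1(vx)^2$. Write $\phi_1(v)=\eta v^\gamma\chi(v)$, where $\eta\ne0$, $\gamma$ is a nonnegative integer and $\chi(0)=1$. Then $\chi(v)\chi(vx^2)=\chi(vx)^2$, and letting $x\to0$ shows that $\chi\equiv1$.

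Comparing the means of $U_i(R_4)U_j(R_5)$ shows that $(v_4,v_5)$ and $(\eta\widetilde v_4^\gamma,\eta\widetilde v_5^\gamma)$ have the same law. In particular, $\eta>0$ and $\gamma\ge1$. Now multiply by the indicator of $\{R_3\in O\}$, where $O$ is a Borel set. Using $v_3=v_4^2/v_5$, we obtain
$$\mathsf E\Big[\big(\widetilde P_{\widetilde v_3}(O)-P_{\eta\widetilde v_3^\gamma}(O)\big)\,\widetilde v_4^{\,\gamma i}\,\widetilde v_5^{\,\gamma j}\Big]=0\qquad(i,j\ge0).$$
As above, $\widetilde P_v(O)=P_{\eta v^\gamma}(O)$ on an interval, and hence on $\mathbb C$. If $\gamma\ge2$, Lemma 3.1 applied to the binary output $\{O,O^c\}$ makes every $\widetilde P_v(O)$ constant in $v$, contradicting (I). So $\gamma=1$, and both claims follow. □

## 7 Conclusions

We have shown that a bleaching sequence determines, up to efficiency, any memoryless digital detector which responds to light. In the regime of Section 2, the minimax error is $n^{-1+o(1)}$, and its subpolynomial factor has the same leading exponent as with a calibrated source. A subpolynomial number of pixels then suffices to estimate the scene as accurately as if the detector were known. Since $\rho\sim4/\kappa_-$ for small $\kappa_-$, the bounds also quantify the difficulty caused by slow decay, an effect observed numerically in [1] for the parametric model.

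These results assume exactly Poisson counts and single-exponential decays. They are asymptotic, and their constants may be large for bright or weakly bleaching scenes. We make no claim about numerical performance at a given sample size. Theorem 6.1 concerns identifiability only, and we have not shown that five frames are necessary.

## A Polynomial approximation of a change of decay rate

Chebyshev expansions are a standard tool for extrapolating noisy analytic functions [17]. Here we need a lower bound on an approximation error, valid at every large degree and uniform in $\Phi$ and $\delta$. It comes from the branch point of $\varphi_\delta$ at zero intensity. Set
$$w(z)=\frac{1-e^{-\kappa}}4\Big(\rho_\kappa+\frac1{\rho_\kappa}-z-\frac1z\Big). \tag{19}$$
Since $\rho_\kappa+1/\rho_\kappa=2\coth(\kappa/2)$, this function maps the unit circle onto $[e^{-\kappa},1]$. On $1\le|z|\le2\rho_\kappa$, we have $|w(z)|\le3$, and $w(z)\in(-\infty,0]$ exactly when $z\in[\rho_\kappa,2\rho_\kappa]$.

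Use principal branches in (7). For $0<|\delta|\le1/2$,
$$|w^{j(1+\delta)}-w^j|/|\delta|\le j\,|\ln w|\max(|w|^{j/2},|w|^{3j/2}).$$
By (6), $\varphi_\delta$ is thus holomorphic and uniformly bounded on $\{|w|\le3\}\setminus(-\infty,0]$, and continuous up to each side of the cut. The same holds for $\delta=0$. Its Chebyshev coefficients are
$$c_l=c_{-l}=\frac1{2\pi i}\oint_{|z|=1}\varphi_\delta(w(z))\,z^{-l-1}\,dz. \tag{20}$$
Moving the contour to $|z|=\rho_\kappa$ gives
$$|c_l|\le C\rho_\kappa^{-l}\qquad(l\ge0). \tag{21}$$
The same argument applies to $e^{\bar uw}\varphi_\delta(w)$. Note also that a polynomial of degree $d$ whose Chebyshev coefficients are bounded by 1 has monomial coefficients bounded by $C^d$. Indeed, every point of the unit disc is of the form $w(z)$ with $1\le|z|\le C$, and Cauchy's estimates apply.

**Lemma A.1** *For every $\varepsilon>0$, there is $d_0$ with the following property. For all $d\ge d_0$, $\Phi\in\mathcal B$, $|\delta|\le1/(2m)$, $\kappa\in[\kappa_-,\kappa_+]$, and all polynomials $p$ of degree at most $d$,*
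$$\max_{e^{-\kappa}\le w\le1}|\varphi_\delta(w)-p(w)|\ge\rho_\kappa^{-(1+\varepsilon)d}.$$

*Proof.* The left-hand side is at least $|c_l|$ for every $l>d$, because $p(w(z))$ is a Laurent polynomial of degree at most $d$.

Set $\gamma=1+\delta\in[1/2,3/2]$. Move the contour in (20) to $|z|=2\rho_\kappa$, going around the cut. For $y>\rho_\kappa$, put $h(y)=-w(y)>0$, so that $w(y\pm i0)=-h(y)\mp i0$. Computing the jump of $\varphi_\delta$ term by term gives
$$c_l=\int_{\rho_\kappa}^{2\rho_\kappa}\sum_{j\ge1}\chi_j\,h(y)^{j\gamma}\,y^{-l-1}\,dy+O\big((2\rho_\kappa)^{-l}\big),\qquad\chi_j=(-1)^{j+1}b_j\frac{\sin(\pi j\delta)}{\pi\delta}.$$
The last quotient is read as $j$ when $\delta=0$. We have $|\chi_j|\le j|b_j|$ for all $j$, and $|\chi_j|\ge2|b_j|/\pi$ for $1\le j\le m$. By (6),
$$\mu_d:=\max_{1\le j\le m}|\chi_j|\,d^{-j\gamma}\ge c\,d^{-m\gamma}.$$

Substitute $y=\rho_\kappa e^{\sigma/d}$. On the range of integration, $h(y)\le\min(3,C\sigma/d)$. For fixed $\sigma$, uniformly in $\kappa$,
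$$d\,h(\rho_\kappa e^{\sigma/d})\to h_\kappa\,\sigma,\qquad h_\kappa=\tfrac14(1-e^{-\kappa})(\rho_\kappa-1/\rho_\kappa)>0.$$
The terms with $j>m$ sum in norm to at most $Ch(y)^{(m+1)\gamma}$. Hence, for $l>d$,
$$\frac{d\,\rho_\kappa^l\,c_l}{\mu_d}=\sum_{j=1}^m\frac{\chi_jd^{-j\gamma}}{\mu_d}\int_0^{d\ln2}\big(d\,h(\rho_\kappa e^{\sigma/d})\big)^{j\gamma}e^{-\sigma l/d}\,\mathrm d\sigma+O(d^{-1/2}). \tag{22}$$

Suppose that the lemma fails along a sequence $d\to\infty$. After extracting a subsequence, $\kappa$ and $\gamma$ converge to limits $\kappa_*$ and $\gamma_*$, and the vectors $\chi_jd^{-j\gamma}/\mu_d$, $1\le j\le m$, converge to vectors $\chi_j^*$ which are not all zero. Take $l=\lceil\theta d\rceil$ with $\theta>1$. The integrands in (22) are dominated by $C(1+\sigma)^{2m}e^{-\sigma}$, so (22) converges to
$$\sum_{j=1}^m\chi_j^*\,h_{\kappa_*}^{j\gamma_*}\,\theta^{-j\gamma_*-1}\int_0^\infty\sigma^{j\gamma_*}e^{-\sigma}\,\mathrm d\sigma.$$
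This is $\theta^{-1}$ times a nonzero polynomial in $\theta^{-\gamma_*}$. It is therefore nonzero for some $\theta\in(1,1+\varepsilon)$. For this $\theta$ and large $d$ in the subsequence,
$$|c_l|\ge c\,d^{-1-2m}\rho_\kappa^{-\theta d}>\rho_\kappa^{-(1+\varepsilon)d},$$
since $\rho_\kappa\ge\rho_{\kappa_+}>1$. This is a contradiction. □

*Proof of Proposition 3.3.* If $\xi\ne0$, apply Lemma A.1 to $-p/\xi$. As $\rho_\kappa\le\rho$ and $\varepsilon$ is arbitrary, we get $|\xi|\le\rho^{(1+o(1))d}E$. This also holds when $\xi=0$.

Write $p(w(z))=\sum_{|l|\le d}\widehat p_lz^l$, with $\widehat p_{-l}=\widehat p_l$. By (20) and (21),
$$|\widehat p_l|\le E+C|\xi|\rho_\kappa^{-l}\qquad(0\le l\le d).$$
The remark preceding Lemma A.1 now gives $\max_j|p_j|\le C^dE$.

Since $w(\rho_\kappa)=0$ and $|w'(\rho_\kappa)|$ is bounded below, every point of the disc $|w|\le c/d$ is of the form $w(z)$ with $1\le|z|\le\rho_\kappa(1+1/d)$. On this disc,
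$$|p(w)|\le Cd\,(\rho^dE+|\xi|).$$
Cauchy's estimates yield $|p_j|\le C(d/c)^jd\,(\rho^dE+|\xi|)$. For $j\le J$, this is at most $\rho^{(1+o(1))d}E$. □
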